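# The dynamics of spurious principal components in large stationary panels

Claude

*Autonomous unpublished manuscript*

## Abstract

When factors are very weak or absent, the principal components (PC) estimator returns a time series unrelated to any factor. We find the dynamics of this series when the idiosyncratic terms are Gaussian with a separable covariance and the dimensions $n$ and $T$ grow proportionally. If the idiosyncratic terms are AR(1) with a fixed common root $\rho\in(0,1)$, the spurious factor behaves as a Gaussian ARMA(2,1) process with a double root larger than $\rho$. If $\rho\to1$ and $T(1-\rho)\to\infty$, the estimator squares the distance to the unit root: its Durbin–Watson ratio has order $(1-\rho)^2$. In factorless data, the Dickey–Fuller test is then consistent for each series, but has no power for the first PC when $1-\rho=o(T^{-1/2})$. A second transition occurs at $1-\rho\asymp T^{-3/4}$. There the first PC changes from a smooth stationary Gaussian process to a deterministic sine wave, and we identify its random limit at the critical rate.

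## 1 Introduction

Estimated factors are routinely treated as observed time series. Researchers fit autoregressions to them, trace their impulse responses, and test them for unit roots. Onatski (2012) shows that, below a threshold of factor strength, the PC estimate is asymptotically orthogonal to the true factors, although it may appear to explain much of the variation in the data. His result says what the estimate is not. This paper asks what it is: which dynamics will an econometrician find in a spurious factor?

One might expect a weighted average of stationary series with identical dynamics to inherit those dynamics. We show that it does not, because the weights are chosen from the same sample. The resulting excess persistence can be large enough to make a stationary panel appear to have a common stochastic trend.

We work with the Gaussian version of Onatski's model:

$$X=LF'+e,\qquad e=\Sigma^{1/2}\varepsilon\,\Gamma^{1/2}. \tag{1}$$

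Here $X$ is $n\times T$, the loadings $L$ have bounded norm, and $\Sigma$ and $\Gamma$ are the cross-sectional and temporal covariance matrices of the idiosyncratic terms. The estimate $\hat F$ is $\sqrt T$ times a principal unit eigenvector of $X'X$. Throughout, $n/T\to c$ and $\operatorname{tr}\Sigma^2/n\to\kappa$.

Our first result concerns a fixed idiosyncratic spectral density $s$. Theorem 1 shows that a spurious factor behaves as a stationary Gaussian process with spectral density proportional to $s/(\bar v-s)^2$. The number $\bar v$ is one of the constants that determine Onatski's threshold.

Our main results concern AR(1) idiosyncratic terms whose root drifts to one while $T(1-\rho)\to\infty$. Theorem 2 describes the path of $\hat F$. Although the data have a memory of $(1-\rho)^{-1}$ periods, $\hat F$ has a memory of order $(1-\rho)^{-4/3}$ as long as this is small relative to $T$. When this quantity is large relative to $T$, $\hat F$ is a half-period of a sine wave. In between, $\hat F$ converges to the ground state of the Dirichlet Laplacian perturbed by an infinite Gaussian symmetric matrix.

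Theorem 3 describes the increments of $\hat F$. It shows that

$$\frac{\sum_t(\hat F_t-\hat F_{t-1})^2}{\sum_t\hat F_t^2}\approx\frac{\kappa}{c}(1-\rho)^2,\qquad t_{DF}\approx-\frac{T(1-\rho)}{2}\sqrt{\frac{\kappa}{n}},$$

where the formula for the Dickey–Fuller statistic $t_{DF}$ is proved for factorless data. For an individual series, the corresponding values are $2(1-\rho)$ and $-\sqrt{T(1-\rho)/2}$.

The closest econometric work is Onatski and Wang (2021). They show that the principal components of factorless panels with unit or local-to-unit roots converge to deterministic waves. Theorems 2 and 3 cover all rates between their regime and the fixed-root regime of Onatski (2012). Both transitions that we find lie strictly inside this range. Simulation evidence of spurious factors in persistent stationary panels is given by Uhlig (2008) and Hamilton, Ma and Xi (2026). Sinusoidal principal components of autocorrelated noise are also discussed by Antognini and Sohl-Dickstein (2018) and Shinn (2023).

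In random matrix theory, Ledoit and Péché (2011) compute averaged overlaps between sample and population eigenvectors. Lin and Pan (2024) obtain the overlaps for individual eigenvectors, and Ding, Li and Yang (2024) prove asymptotic normality of eigenvector projections. For $\Sigma=I$, and under their regularity conditions, the latter two papers already imply the limiting autocovariances in our Theorem 1, without Gaussianity. For separable covariances, Ding and Yang (2021) find the limits of outlier eigenvectors and bound the components of the others. These papers assume that, apart from finitely many spikes, the population spectrum is bounded. This fails when $\rho\to1$, since a diverging number of eigenvalues of $\Gamma$ then diverge together.

To handle this case, we use the Gaussian comparison of Slepian (1962) and Gordon (1985). The idea of locating an optimizer by applying such a comparison to restricted sets is taken from Thrampoulidis, Oymak and Hassibi (2015) and Miolane and Montanari (2021).

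Section 2 treats fixed dynamics and Section 3 treats drifting roots. Section 4 gives numerical values and Section 5 concludes. The proofs are in the Technical Appendix.

## 2 Fixed root asymptotics

We consider a sequence of models (1) indexed by $n$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)d\omega$.

**Assumption 1:**

i) $n/T\to c\in(0,\infty)$;

ii) $\varepsilon$ has i.i.d. $N(0,1)$ entries and is independent of $F$;

iii) the number of factors $k\ge0$ is fixed, $L$ is non-random, $\|L\|=O(1)$, and $E\operatorname{tr}F'F=O(T)$.

**Assumption 2:** $\Sigma$ is non-random and positive semidefinite with $\operatorname{tr}\Sigma=n$. Its eigenvalue distribution converges weakly to a distribution $\mathcal F^A$ with bounded support, and $\|\Sigma\|$ converges to the upper end $a_+$ of that support.

**Assumption 3:** $\Gamma_{tt'}=\langle s(\omega)e^{i(t-t')\omega}\rangle$ for a fixed positive, even, Lipschitz function $s$ with $\langle s\rangle=1$. Moreover, $\liminf_{\delta\downarrow0}\delta^{-1}(1-\mathcal F^A(a_+-\delta))>0$.

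Assumption 1 iii) makes the factors weak and allows them to be absent. The constant $\kappa=\int\lambda^2d\mathcal F^A(\lambda)$ equals one when $\Sigma=I$.

Let $s_+=\max s$, and consider the following system in $u>a_+$ and $v>s_+$:

$$\frac{w}{uv}=c\int\frac{\lambda}{u-\lambda}\,d\mathcal F^A(\lambda)=\Big\langle\frac{s}{v-s}\Big\rangle. \tag{2}$$

We use two facts from Onatski (2010, 2012), which hold under Assumptions 1–3. First, there is a smallest value $\bar w$ of $w$ for which (2) is solvable, and the solution $(\bar u,\bar v)$ at $\bar w$ is unique. Second, for every fixed $j$, the $j$-th largest eigenvalue of $e'e/T$ converges in probability to $\bar w$.

We describe $\hat F$ through its time averages. Let $Z$ be a stationary zero-mean Gaussian process with unit variance. We say that $\hat F$ *behaves as $Z$ on the time scale $\ell$* if, for all $\tau_1,\dots,\tau_m\ge0$ and every bounded Lipschitz function $\psi$,

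$$\frac1T\sum_t\psi\big(\hat F_{t+\lfloor\tau_1\ell\rfloor},\dots,\hat F_{t+\lfloor\tau_m\ell\rfloor}\big)\xrightarrow{p}E\psi(Z_{\tau_1},\dots,Z_{\tau_m}), \tag{3}$$

and (3) also holds for $\psi(z)=z$ and $\psi(z_1,z_2)=z_1z_2$. The sum runs over those $t$ for which all terms are defined. When $\ell=1$, the $\tau_j$ are integers.

**Theorem 1:** *Let Assumptions 1–3 hold, and let $\hat F$ correspond to the $i$-th largest eigenvalue of $X'X$, with $i$ fixed. Suppose that $\hat F$ is spurious in the sense that $F'\hat F/T\xrightarrow{p}0$. Then $\hat F$ behaves, on the time scale 1, as the Gaussian process with spectral density proportional to*

$$\frac{s(\omega)}{(\bar v-s(\omega))^2}.$$

The spuriousness condition is automatic when $k=0$. Under the assumptions of Theorem 1 in Onatski (2012), it holds for the estimates of all factors below his threshold.

The estimator thus amplifies the frequencies at which the noise is already strongest. For autoregressive noise, the limit has a closed form.

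**Corollary 1:** *In Theorem 1, let $\Gamma_{tt'}=\rho^{|t-t'|}$ with $0<\rho<1$. Then the limiting process satisfies*

$$Z_t=2rZ_{t-1}-r^2Z_{t-2}+\eta_t-\rho\eta_{t-1},$$

*where $\eta_t$ is Gaussian white noise and $r\in(\rho,1)$ solves $r+r^{-1}=\rho+\rho^{-1}-(1-\rho^2)/(\rho\bar v)$. If $\Sigma=I$, then $r$ is the unique root in $(\rho,1)$ of*

$$(r-\rho)^2(1-r\rho)^2(1+r^2)=c\rho^2(1-r^2)^3. \tag{4}$$

The response of $Z_{t+j}$ to $\eta_t$ is $r^j\,(1+j(1-\rho/r))$. It is hump-shaped whenever $2r-\rho>1$, although the response of every idiosyncratic series decays monotonically.

## 3 Drifting root asymptotics

From now on, $\hat F$ is the first principal component. We replace Assumption 3 by the following.

**Assumption 3a:** $\Gamma_{tt'}=\rho^{|t-t'|}$, where $h\equiv1-\rho\to0$ and $N\equiv Th\to\infty$. Moreover, $\|E\,FF'\|=O(1/h)$.

The last condition allows the factors to be as persistent as the noise. The first places the idiosyncratic terms in the mildly integrated class of Giraitis and Phillips (2006) and Phillips and Magdalinos (2007). For a single series in this class, the Dickey–Fuller test is consistent.

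Define

$$\theta_n=\frac{\kappa N^4}{n},\qquad \ell=\Big(\frac{4n}{\kappa T}\Big)^{1/3}(1-\rho)^{-4/3},$$

so that $T/\ell=(\theta_n/4)^{1/3}$. Let $\mathcal W$ be an infinite symmetric array whose entries on and above the diagonal are independent, $N(0,2)$ on the diagonal and $N(0,1)$ off it. For real sequences $a$ with $\sum j^2a_j^2<\infty$, set

$$\mathcal E_\theta(a)=\sum_{j\ge1}\pi^2j^2a_j^2-\sqrt\theta\sum_{i,j\ge1}\mathcal W_{ij}a_ia_j. \tag{5}$$

The double sum converges absolutely because $\sum\mathcal W_{ij}^2/(ij)^2<\infty$ almost surely.

**Theorem 2:** *Let Assumptions 1, 2 and 3a hold.*

*i) If $\theta_n\to\infty$, then $\hat F$ behaves, on the time scale $\ell$, as the Gaussian process with covariance function $(1+|\tau|)e^{-|\tau|}$.*

*ii) If $\theta_n\to\theta<\infty$, then $\mathcal E_\theta$ almost surely has a minimizer $a^*$ subject to $\sum a_j^2=1$, unique up to sign. With both sides multiplied by independent random signs,*

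$$\hat F_{\lceil T\tau\rceil}\xrightarrow{d}\sqrt2\sum_{j\ge1}a_j^*\sin(\pi j\tau)\quad\text{in }L^2[0,1].$$

*For $\theta=0$, the limit is $\pm\sqrt2\sin\pi\tau$. For $\theta>0$, it is random even up to sign.*

The process in part i) is the Matérn process of order $3/2$. It is differentiable, whereas each idiosyncratic series, on its own time scale, resembles an Ornstein–Uhlenbeck process. Part ii) shows that deterministic waves appear as soon as $1-\rho=o(T^{-3/4})$, well before the local-to-unity range. One consequence is spurious correlation between stationary data sets.

**Corollary 2:** *Take two independent copies of a panel satisfying Assumptions 1, 2 and 3a. The absolute sample correlation between their first principal components converges in probability to zero if $T^{3/4}(1-\rho)\to\infty$, and to one if $T^{3/4}(1-\rho)\to0$.*

The smooth limits in Theorem 2 do not describe the one-period changes $\Delta\hat F_t$, which determine unit root statistics. Let

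$$DW=\sum_{t=2}^T(\Delta\hat F_t)^2\Big/\sum_{t=1}^T\hat F_t^2,$$

and let $t_{DF}$ be the OLS $t$-ratio in the regression of $\Delta\hat F_t$ on $\hat F_{t-1}$.

**Theorem 3:** *Let Assumptions 1, 2 and 3a hold.*

*i) $DW/(1-\rho)^2\xrightarrow{p}\kappa/c$. For each fixed $j\ge1$, $\sum_t\Delta\hat F_t\Delta\hat F_{t-j}/\sum_t(\Delta\hat F_t)^2\xrightarrow{p}0$.*

*ii) If $k=0$, then*

$$t_{DF}=-\frac{T(1-\rho)}2\sqrt{\frac\kappa n}\,\big(1+o_p(1)\big)+o_p(1). \tag{6}$$

*iii) If $k=0$ and $\liminf\sqrt T(1-\rho)>0$, then (6) remains valid when the regression includes an intercept, a fixed number of lagged differences, or both.*

To interpret (6), let $\rho=1-\gamma/\sqrt T$. Then $t_{DF}$ converges to the constant $-(\gamma/2)\sqrt{\kappa/c}$. A test with critical value $-z<0$ rejects with probability tending to zero if $\gamma<2z\sqrt{c/\kappa}$, and to one if $\gamma>2z\sqrt{c/\kappa}$.

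Below this boundary, the test rejects less often for the principal component of stationary data than for a true random walk. The sample autocorrelations of $\Delta\hat F_t$ also vanish, as they would for a random walk. Meanwhile, the statistic for an individual series diverges at the rate $T^{1/4}$.

## 4 A numerical illustration

Table 1 evaluates our formulae for $\Sigma=I$ and $c=2$. Its entries are computed from the limits and are not simulated. The third and fifth columns are the approximations to the second and fourth suggested by Theorems 2 and 3.

**Table 1:** Limiting dynamics of a spurious factor extracted from independent AR(1) series.

| $\rho$ | Root $r$ from (4) | $1-1/\ell$ | First autocorrelation of $Z$ | $1-\frac{(1-\rho)^2}{2c}$ | Peak response (lag) |
|---|---|---|---|---|---|
| 0.5 | 0.755 | 0.802 | 0.906 | 0.938 | 1.01 (1) |
| 0.7 | 0.889 | 0.900 | 0.973 | 0.978 | 1.15 (4) |
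| 0.9 | 0.976 | 0.977 | 0.9974 | 0.9975 | 1.63 (29) |

Onatski (2012) uses $\rho=0.9$ and $c=2$ to mimic quarterly European data. For these values, a shock to an individual series has a half-life below seven quarters, while the response of the limiting spurious factor keeps rising for seven years.

The leading term of (6) reaches the 5% critical value $-1.95$ at about $T=3000$. The corresponding approximation for an individual series reaches it at about $T=76$. The data that motivate the calibration have $n=245$ and $T=111$. This gives $T/\ell\approx2.5$, which points to the critical case of Theorem 2 as the relevant one.

## 5 Conclusion

We have shown that, in Gaussian panels with separable idiosyncratic covariance, a spurious factor has dynamics of its own. With AR(1) noise it is more persistent than the data. As the root approaches one, two symptoms of nonstationarity appear at different rates. The Dickey–Fuller test on the first PC of a factorless panel loses its power at $1-\rho\asymp T^{-1/2}$, and that PC turns into a deterministic wave past $1-\rho\asymp T^{-3/4}$.

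Our results concern principal components of the data in levels, without demeaning or standardization. They do not cover heterogeneous roots, non-Gaussian innovations, or factors estimated from differences as in Bai and Ng (2004).

## Technical Appendix

We write $\hat q=\hat F/\sqrt T$, and $C$ denotes a generic constant. For vectors and matrices, $o_p$ and $O_p$ refer to the norm.

### A.1 A comparison lemma

Let $G$ be a non-random positive semidefinite $T\times T$ matrix and $Y=\Sigma^{1/2}\varepsilon G^{1/2}$. For independent standard Gaussian vectors $z_1\in\mathbb R^n$ and $z_2\in\mathbb R^T$, put

$$\Psi(q)=\max_{\|p\|=1}\Big\{\|G^{1/2}q\|\,z_1'\Sigma^{1/2}p+\|\Sigma^{1/2}p\|\,z_2'G^{1/2}q\Big\}.$$

For every closed set $S$ of unit vectors and every $t$,

$$P\Big(\max_{q\in S}\|Yq\|>t\Big)\le2P\Big(\max_{q\in S}\Psi(q)>t\Big). \tag{A1}$$

To see this, let $a=\Sigma^{1/2}p$ and $b=G^{1/2}q$, and let $z_0$ be an independent $N(0,1)$ variable. The processes $a'\varepsilon b+\|a\|\|b\|z_0$ and $\|b\|z_1'a+\|a\|z_2'b$ have equal variances. The covariance of the first exceeds that of the second by

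$$(\|a\|\|\tilde a\|-a'\tilde a)(\|b\|\|\tilde b\|-b'\tilde b)\ge0.$$

Slepian's inequality and $P(z_0\ge0)=1/2$ give (A1).

**Lemma 1:** *Let Assumptions 1 and 2 hold and $\|G\|\le1$. Let $x>0$, $u$ and $M$ be non-random sequences with $x$ bounded and $\liminf(u-\|\Sigma\|)>0$. Put $v=1+x$ and $V=G(v-G)^{-2}$. Suppose that*

*a) $\operatorname{tr}\Sigma(u-\Sigma)^{-1}=M(1+o(x))$ and $\operatorname{tr}G(v-G)^{-1}=M(1+o(1))$;*

*b) $nx^2\to\infty$, $Mx\to\infty$ and $\liminf x\operatorname{tr}V/M>0$;*

*c) a random unit vector $\hat q$ satisfies $\|Y\hat q\|^2\ge Mu\,(v-o_p(x))$.*

*Then $f_n(\hat q)-Ef_n(\xi)\xrightarrow{p}0$ for every sequence of 1-Lipschitz functions $f_n$, where $\xi\sim N(0,V/\operatorname{tr}V)$.*

**Proof.** Put

$$\tilde z_1=(u-\Sigma)^{-1/2}\Sigma^{1/2}z_1,\qquad \tilde z_2=(v-G)^{-1/2}G^{1/2}z_2,$$

and write $\|\tilde z_i\|^2=M(1+\delta_i)$. For the squared norm of a $N(0,H)$ vector, the variance divided by the squared mean is at most $2\|H\|/\operatorname{tr}H$. This ratio is $O(1/n)$ for $\tilde z_1$ and $O(1/(Mx))$ for $\tilde z_2$. Hence $\delta_1=o_p(x)$ and $\delta_2=o_p(1)$.

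For a unit vector $q$, let $y=(v-G)^{1/2}q$ and write $y=\lambda\tilde z_2+y_\perp$ with $y_\perp\perp\tilde z_2$. We have

$$z_1'\Sigma^{1/2}p\le\|\tilde z_1\|(u-p'\Sigma p)^{1/2},\qquad q'Gq=v-\|y\|^2.$$

By the Cauchy–Schwarz inequality, whenever $\Psi(q)>0$,

$$\Psi(q)^2\le u\big[\|\tilde z_1\|^2(v-\|y\|^2)+(\tilde z_2'y)^2\big]=Mu\big[v(1+\delta_1)+(\delta_2-\delta_1)\|y\|^2-(1+\delta_2)\|y_\perp\|^2\big].$$

By c), there is a non-random $t>0$ with $t^2=Mu(v-o(x))$ and $P(\|Y\hat q\|>t)\to1$. Uniformly over unit $q$ with $\Psi(q)>t$, the last display gives

$$\|y_\perp\|^2\le o_p(1)\,(x+\|y\|^2). \tag{A2}$$

Let $\zeta=(v-G)^{-1/2}\tilde z_2\sim N(0,V)$. Since $v-G\ge xI$, we have $\|q-\lambda\zeta\|\le\|y_\perp\|/\sqrt x$. Since $\|V\|\le x^{-2}$, condition b) gives $\|V\|/\operatorname{tr}V\to0$. Therefore $\|\zeta\|^2/\operatorname{tr}V\xrightarrow{p}1$ and $\|\tilde z_2\|^2/\|\zeta\|^2=O_p(x)$. It follows that

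$$\|y\|^2=\lambda^2\|\tilde z_2\|^2+\|y_\perp\|^2\le O_p(1)(x+\|y_\perp\|^2).$$

Together with (A2), this yields $\|y_\perp\|^2=o_p(x)$. So all unit $q$ with $\Psi(q)>t$ lie within $o_p(1)$ of $\pm\xi$, where $\xi=\zeta/\sqrt{\operatorname{tr}V}$.

By the Gaussian Poincaré inequality, $\operatorname{Var}f_n(\pm\xi)\le\|V\|/\operatorname{tr}V\to0$. Fix $\delta>0$, and let $S$ be the set of unit vectors with $|f_n(q)-Ef_n(\xi)|\ge\delta$. We have shown that $P(\max_S\Psi>t)\to0$. By (A1), $P(\hat q\in S)\to0$. ∎

The averages in (3) are functions of $\hat q$ with bounded Lipschitz constants. For the product $\psi(z_1,z_2)=z_1z_2$ this holds on the unit ball, which suffices because $\|\xi\|\to1$ in $L^2$. Thus, once Lemma 1 applies, (3) follows if the covariances $TV_{tt'}/\operatorname{tr}V$ at the relevant lags converge to those of $Z$, uniformly for $t/T$ in compact subsets of $(0,1)$.

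### A.2 Proofs of Theorem 1 and Corollary 1

Apply Lemma 1 with $G=\Gamma/s_+$, $u=\bar u$, $v=\bar v/s_+$ and $M=T\bar w/(\bar u\bar v)$. Then $x$ is a positive constant and $Y=e/\sqrt{s_+}$. Conditions a) and b) follow from (2), Assumption 2 and Szegő's theorem.

Let $\sigma_j$ denote the $j$-th largest singular value. By Weyl's inequality,

$$\|e\hat q\|\ge\sigma_i(X)-\|L\|\|F'\hat q\|\ge\sigma_{i+k}(e)-o_p(\sqrt T)=\sqrt{T\bar w}-o_p(\sqrt T).$$

This is c).

If $t\to\infty$ and $T-t\to\infty$, then $f(\Gamma)_{t,t+j}\to\langle f(s)e^{ij\omega}\rangle$ for each polynomial $f$. Indeed, $\Gamma$ recentred at $t$ converges strongly to the doubly infinite Toeplitz operator with symbol $s$. Uniform approximation on $[0,s_+]$ extends the convergence to $f(s)=s/(\bar v-s)^2$. This proves Theorem 1.

In Corollary 1, $s=(1-\rho^2)/|1-\rho e^{i\omega}|^2$ and $s_+=(1+\rho)/(1-\rho)$. As $\bar v>s_+$, the right-hand side of the equation for $r$ lies in $(2,\rho+\rho^{-1})$, so $r\in(\rho,1)$. Direct calculation gives

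$$\bar v-s=\frac{\bar v\rho}{r}\,\frac{|1-re^{i\omega}|^2}{|1-\rho e^{i\omega}|^2},\qquad\frac s{\bar v-s}=\frac{(r-\rho)(1-r\rho)}{\rho\,|1-re^{i\omega}|^2}.$$

Hence $s/(\bar v-s)^2\propto|1-\rho e^{i\omega}|^2/|1-re^{i\omega}|^4$, which is the stated ARMA spectrum.

If $\Sigma=I$, system (2) reduces to $w=v(c+\langle s/(v-s)\rangle)$. This is minimized at the unique $v$ with $\langle s^2/(v-s)^2\rangle=c$. Since $\langle|1-re^{i\omega}|^{-4}\rangle=(1+r^2)/(1-r^2)^3$, we obtain (4). ∎

### A.3 Preliminaries for drifting roots

From now on, Assumption 3a holds, $s_+=(1+\rho)/h$, $G=\Gamma/s_+$ and $Y=e/\sqrt{s_+}$. Let $\Delta$ be the $(T-1)\times T$ differencing matrix. The tridiagonal form of $\Gamma^{-1}$ gives

$$q'(G^{-1}-I)q=\rho h^{-2}\big(\|\Delta q\|^2+h(q_1^2+q_T^2)\big). \tag{A3}$$

Write the eigenvalues of $G$, in decreasing order, as $g_j=1/(1+\nu_j)$. Let $\Phi=[\phi_1,\dots,\phi_T]$ contain the corresponding orthonormal eigenvectors. Their explicit form goes back to Kac, Murdock and Szegő (1953).

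**Lemma 2:**

*i) $\nu_j\asymp(j/N)^2$ uniformly in $j$, and $\nu_j\sim(\pi j/N)^2$ uniformly over $j=o(T)$.*

*ii) $T\phi_j(t)^2\le2$ for all $j$ and $t$. Also, $\sqrt T\phi_j(t)=\sqrt2\sin\frac{\pi jt}{T+1}+o(1)$ uniformly over $t$ and $j=o(N)$.*

*iii) $\phi_j(T+1-t)=(-1)^{j+1}\phi_j(t)$ and $\phi_j(t)^2\le Ct^2(1-g_j)/T$.*

**Proof.** For $\omega\in(0,\pi)$, let $\alpha(\omega)=-\arg(1-\rho e^{i\omega})$. Then $0<\alpha\le\omega/h$ and $\omega+2\alpha<\pi$.

The sequence $\chi_t=\sin(t\omega+\alpha)$ satisfies $\chi_0=\rho\chi_1$. It also satisfies $\chi_{T+1}=\rho\chi_T$ if

$$(T+1)\omega+2\alpha(\omega)=j\pi.$$

The left-hand side is increasing, so for each $j\le T$ there is one solution $\omega_j$. It obeys

$$\frac{j\pi}{T+1+2/h}\le\omega_j\le\frac{j\pi}{T+1}.$$

By (A3), the corresponding $\chi$ is an eigenvector of $G$, with $\nu_j=4\rho h^{-2}\sin^2(\omega_j/2)$. This gives i).

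At $\omega=\omega_j$, we have

$$\sum_{t=1}^T\chi_t^2=\frac T2+\frac{\sin(\omega+2\alpha)}{2\sin\omega}\ge\frac T2,\qquad\Big|\chi_t-\sin\frac{\pi jt}{T+1}\Big|\le\alpha\le\frac{\pi j}N.$$

This gives ii). The symmetry in iii) follows from the equation for $\omega_j$. Finally, $\chi_1=\sin\omega/|1-\rho e^{i\omega}|$, so $\chi_1^2\le(1-g_j)/\rho$ and $|\chi_t|\le\chi_1+(t-1)\sin\omega\le2t\chi_1$. ∎

Next, $\|F\|$ and $\|L'e\|$ are $O_p(\sqrt T)$, so $\|X'X-e'e\|=O_p(T)$. Since $ns_+\asymp T/h$,

$$\|Y\hat q\|^2/n\ge\|Y\|^2/n-O_p(h),\qquad\|X\|^2/(ns_+)=\|Y\|^2/n+O_p(h). \tag{A4}$$

Let $W=\Phi'\varepsilon'\Sigma\varepsilon\Phi/n-I$ and $d_j=N^2(1-g_j)$. The $d_j$ increase in $j$, and $d_j\to\pi^2j^2$ for fixed $j$. For a unit vector $q=\Phi a$, put $y_j=\sqrt{d_j}\,a_j$. Then

$$N^2\big(1-\|Yq\|^2/n\big)=\|y\|^2-y'B_ny,\qquad(B_n)_{ij}=\frac{W_{ij}}{\sqrt{\nu_i\nu_j}}. \tag{A5}$$

Since $EW_{ij}^2\le C/n$, Lemma 2 i) gives

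$$E(B_n)_{ij}^2\le C\theta_n/(ij)^2. \tag{A6}$$

### A.4 Proofs of Theorem 2 and Corollary 2

**Part i).** We apply Lemma 1 with $x=(\kappa N/(4n))^{2/3}\asymp h^{2/3}$. Let $J=N\sqrt x=T/\ell$. Then $J\to\infty$, $J=o(N)$ and $nx^2=\kappa J/4\to\infty$.

*Step 1: conditions a) and b).* Put $M=\operatorname{tr}G(v-G)^{-1}=\sum_j(x+v\nu_j)^{-1}$. The eigenvalues of $V$ are $\gamma_j=(1+\nu_j)/(x+v\nu_j)^2$. By Lemma 2 i), $\nu_j/x\sim(\pi j/J)^2$ for $j=O(J)$. Moreover, both $x/(x+v\nu_j)$ and $x^2\gamma_j$ are at most $C/(1+(j/J)^2)$. Dominated convergence gives

$$M\sim\frac Jx\int_0^\infty\frac{dz}{1+\pi^2z^2}=\frac J{2x},\qquad\operatorname{tr}V\sim\frac J{x^2}\int_0^\infty\frac{dz}{(1+\pi^2z^2)^2}=\frac J{4x^2}.$$

Thus b) holds. Define $u>\|\Sigma\|$ by $\operatorname{tr}\Sigma(u-\Sigma)^{-1}=M$, so that a) holds. As $M/n\sim2x/\kappa\to0$, we have $u\to\infty$ and

$$Mu=n+\operatorname{tr}\Sigma^2(u-\Sigma)^{-1}=n+(\kappa+o(1))M.$$

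Hence $Muv=n(1+3x+o(x))$.

*Step 2: condition c).* By (A4) and $h=o(x)$, it suffices to prove

$$\|Y\|^2/n\ge1+3x-o_p(x). \tag{A7}$$

Fix $R>0$, let $m=\lfloor RJ\rfloor$, and use the subscript $m$ for leading $m\times m$ blocks. Then $m\to\infty$ and $m/n\to0$. We use three known facts.

- The eigenvalue distribution of $\sqrt{n/m}\,W_m$ converges to the semicircle law with variance $\kappa$ (Wang and Paul, 2014, Theorem 2.1).
- If one of two symmetric matrices with convergent eigenvalue distributions is conjugated by an independent Haar orthogonal matrix, the eigenvalue distribution of their sum converges in probability to the free convolution of the limits (Pastur and Vasilchuk, 2000).
- Let $\mu$ have compact support with upper end $0$. The support of its free convolution with the semicircle law of variance $\sigma^2$ has upper end $\inf_{y>0}\{y+\sigma^2\int(y-\lambda)^{-1}d\mu(\lambda)\}$ (Biane, 1997).

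The law of $W_m$ is orthogonally invariant, and $\kappa m/(nx^2)\to4R$. The eigenvalue distribution of $\operatorname{diag}(\nu_j)_m/x$ converges to the law of $\pi^2z^2$ with $z$ uniform on $[0,R]$. So the largest eigenvalue of $H=(W-\operatorname{diag}(\nu_j))_m/x$ is at least $b_R-o_p(1)$, where

$$b_R=\inf_{y>0}\Big\{y+4\int_0^R\frac{dz}{y+\pi^2z^2}\Big\}.$$

The matrix $(\Phi'Y'Y\Phi/n-I)_m/x$ has entries $\sqrt{g_ig_j}\,H_{ij}$, and $g_m\to1$. Therefore $\|Y\|^2/n\ge1+x(b_R-o_p(1))$. As $R\to\infty$, $b_R\to\min_{y>0}(y+2/\sqrt y)=3$. This proves (A7).

*Step 3: covariances.* We have

$$\frac{TV_{tt'}}{\operatorname{tr}V}=\sum_j\frac{\gamma_j}{\operatorname{tr}V}\,T\phi_j(t)\phi_j(t').$$

By Step 1 and Lemma 2 ii), the terms with $j>RJ$ contribute $O(1/R)$. In the other terms,

$$T\phi_j(t)\phi_j(t')=\cos\frac{\pi j(t-t')}{T+1}-\cos\frac{\pi j(t+t')}{T+1}+o(1).$$

Let $t'-t=\tau\ell+O(1)$, with $t/T$ in a compact subset of $(0,1)$. The weights $\gamma_j/\operatorname{tr}V$ decrease in $j$, and the largest tends to zero. Summation by parts therefore shows that the second cosine contributes $o(1)$. Letting $n\to\infty$ and then $R\to\infty$, the first cosine contributes

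$$4\int_0^\infty\frac{\cos(\pi z\tau)}{(1+\pi^2z^2)^2}\,dz=(1+|\tau|)e^{-|\tau|}.$$

This proves part i).

**Part ii).** Extend finite vectors and matrices by zeros, and work in the space of square-summable sequences. By the central limit theorem, any finite set of entries of $\sqrt{n/\kappa}\,W$ converges in distribution to the corresponding entries of $\mathcal W$. With the tail bound (A6), this gives $B_n\xrightarrow{d}B$ in Hilbert–Schmidt norm, where $B_{ij}=\sqrt\theta\,\mathcal W_{ij}/(\pi^2ij)$.

Since the $d_j$ increase, $\Pi_n=\operatorname{diag}(d_j^{-1/2})$ converges in norm to the compact injective operator $\Pi=\operatorname{diag}(1/(\pi j))$. Note that $\mathcal E_\theta(\Pi y)=\|y\|^2-y'By$.

In the present case, $N^2h\to0$. By (A4) and (A5), $\Phi'\hat q=\Pi_ny$ for some $y\in\mathbb R^T$ that minimizes, up to $o_p(1)$, the function $\|y\|^2-y'B_ny$ subject to $\|\Pi_ny\|=1$. By Skorokhod's theorem, we may study such approximate minimizers assuming that $B_n\to B$ almost surely.

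Let $y_n$ be any sequence of $o(1)$-minimizers. Testing with finitely supported vectors shows that the upper limit of their values is at most $\inf\mathcal E_\theta$.

The sequence $y_n$ is bounded. Otherwise, along a subsequence, $y_n/\|y_n\|$ would converge weakly to an element of the kernel of $\Pi$, that is, to zero. Compactness of $B$ would give $y_n'B_ny_n=o(\|y_n\|^2)$, and the values would diverge.

If $y$ is a weak limit of a subsequence, then $\Pi_ny_n\to\Pi y$ in norm, $y_n'B_ny_n\to y'By$, and $\|y\|\le\liminf\|y_n\|$. So $\Pi y$ is a unit minimizer of $\mathcal E_\theta$.

For $\theta=0$, the minimizer is $\pm(1,0,\dots)$. For $\theta>0$, the minimum is a finite concave function of each $\mathcal W_{ij}$, $i\le j$, when the other entries are held fixed. By Fubini's theorem, all its partial derivatives exist almost surely. Every minimizer $a$ supplies the supergradient $-\sqrt\theta(2-\mathbf 1_{i=j})a_ia_j$. So all products $a_ia_j$ are determined, and the minimizer is unique up to sign.

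Therefore $\Phi'\hat q\xrightarrow{d}a^*$ up to sign. The functions $\sqrt T\phi_j(\lceil T\tau\rceil)$ are orthonormal in $L^2[0,1]$ and converge to $\sqrt2\sin\pi j\tau$. This gives the stated convergence.

Finally, the law of $\mathcal W$ is invariant under changing the sign of any row together with the matching column. If $a^*$ were non-random up to sign, it would therefore be a coordinate vector. For $\theta>0$, the first-order conditions would then force off-diagonal entries of $\mathcal W$ to vanish, which has probability zero. ∎

**Corollary 2.** If $\theta_n\to0$, both components converge up to sign to the same non-constant function. If $\theta_n\to\infty$, Lemma 1 gives $b_n'\hat q\xrightarrow{p}0$ for every non-random sequence of unit vectors $b_n$. Hence $\sup_{\|b\|=1}E(b'\hat q)^2\to0$. Conditioning on the second panel, and noting that both sample means vanish in the limit, completes the proof. ∎

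### A.5 Proof of Theorem 3

*Step 1: $\hat q$ concentrates on low frequencies.* Let $D=\hat q'(I-G)\hat q$ and $\delta=\sqrt h+N^{-2}$. The matrix $G_1=2G(I+G)^{-1}$ has $\|G_1\|\le1$ and $\operatorname{tr}G_1\le2N$. Applying (A1) to $G_1$ gives $\|\Sigma^{1/2}\varepsilon G_1^{1/2}\|\le\sqrt n+O_p(\sqrt N)$. Since $G=G_1(I+G)/2$,

$$\|Y\hat q\|^2/n\le(1+O_p(\sqrt h))(1-D/2).$$

On the other hand, $\|Y\|^2/n\ge\|Y\phi_1\|^2/n=g_1(1+O_p(n^{-1/2}))$. With (A4), we obtain

$$D=O_p(\delta),\qquad\sigma^2\equiv\|X\|^2=ns_+(1+o_p(1)). \tag{A8}$$

Let $m=\lceil N\delta^{1/4}\rceil=o(N)$, and split $\Phi=[\Phi_1,\Phi_2]$ after $m$ columns. Then $g_m\to1$, while $1-g_j\ge\sqrt\delta/C$ for $j>m$. Hence $\Phi_2'\hat q=o_p(1)$, and $b=\Phi_1'\hat q$ satisfies $\|b\|\xrightarrow{p}1$.

*Step 2: proof of i).* Let $\hat p=X\hat q/\sigma$ and $\varepsilon_i=\varepsilon\Phi_i$. The matrix $L'X=L'LF'+L'e$ is $O_p(\sqrt T)$. The expected squared Frobenius norm of $L'X\Phi_1$ is $O(m/h)=o(T)$. Thus $L'X\hat q=o_p(\sqrt T)$, and

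$$FL'\hat p/\sigma=FL'X\hat q/\sigma^2=o_p(h).$$

Also, by Step 1 and $\|\varepsilon\|=O_p(\sqrt n)$,

$$\hat p=\Sigma^{1/2}\varepsilon_1b/\sqrt n+o_p(1).$$

Put $\Omega=\Delta G^{1/2}/h$. By (A3), $\rho\,\Omega'\Omega\le I-G$, so $\Omega$ is bounded and $\|\Omega\Phi_1\|\to0$. From $\hat q=X'\hat p/\sigma$ we now get

$$\frac{\Delta\hat q}h=\frac{\sqrt{s_+}}\sigma\,\Omega\,\varepsilon'\Sigma^{1/2}\hat p+o_p(1)=\frac1n\,\Omega\Phi_2\,\varepsilon_2'\Sigma\varepsilon_1b+o_p(1).$$

We use a standard consequence of the Hanson–Wright inequality and a net argument. If $\Xi$ is a standard Gaussian matrix with $O(n)$ rows and $o(n)$ columns, and $H$ is non-random, symmetric and bounded, then $\|\Xi'H\Xi-(\operatorname{tr}H)I\|=o_p(n)$. As this bound is in operator norm, the dependence of $b$ on $\varepsilon$ is harmless.

Given $\varepsilon_1$, the rows of $\varepsilon_2'\Sigma\varepsilon_1/\sqrt n$ are i.i.d. Gaussian with covariance $\varepsilon_1'\Sigma^2\varepsilon_1/n$. By the fact just stated, this covariance is $\kappa I+o_p(1)$. Applying the fact again to the standardized rows, we obtain, for every non-random bounded symmetric $H$,

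$$h^{-2}(\Delta\hat q)'H(\Delta\hat q)=\frac\kappa n\operatorname{tr}(H\Omega\Omega')+o_p(1).$$

The matrix $\Omega\Omega'=\Delta\Gamma\Delta'/(1-\rho^2)$ is Toeplitz. Its diagonal is $2/(1+\rho)\to1$, and its $j$-th off-diagonal is $-h\rho^{j-1}/(1+\rho)\to0$. Taking $H$ to be the identity or a symmetrized shift proves i).

*Step 3: end points.* Let $k=0$. Give $\hat q$ an independent random sign, which does not affect the statistics, and put $a=\Phi'\hat q$. The top eigenvalue of $X'X$ is almost surely simple, and changing the sign of any column of $X\Phi$ preserves the law of $X$. So, given all $|a_j|$, the signs of the $a_j$ are independent and symmetric.

By Lemma 2 iii), the conditional means of $\hat q_t^2$ and $\hat q_{T+1-t}^2$ are at most $Ct^2D/T$. Thus

$$\hat q_t^2+\hat q_{T+1-t}^2=o_p(1/T)\quad\text{for fixed }t. \tag{A9}$$

Let $S_o$ and $S_e$ be the sums of $a_j\phi_j(1)$ over odd and even $j$. Then $\hat q_T^2-\hat q_1^2=-4S_oS_e$. The conditional mean of $|S_oS_e|$ is at most $C\sqrt{DD_2}/T$, where $D_2=\sum_{j\ge2}(1-g_j)a_j^2\le D$. We claim that $DD_2=o_p(N^2/T)$, which implies

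$$\hat q_T^2-\hat q_1^2=o_p(h/\sqrt T). \tag{A10}$$

Passing to subsequences, it suffices to consider two cases.

If $N\ge T^{1/5}$, then (A8) gives $DD_2=O_p(h+N^{-4})=o_p(N^2/T)$.

If $N<T^{1/5}$, then (A6) gives $\|B_n\|^2=O_p(N^4/n)=o_p(1)$. As $k=0$, the vector with entries $y_j=\sqrt{d_j}\,a_j$ minimizes (A5) exactly. The minimum $\mu$ satisfies

$$(1-\|B_n\|)\|y\|^2\le\mu\le d_1(1+\|B_n\|),$$

so $N^2D=\|y\|^2=O_p(1)$. The first-order conditions are $(1-\mu/d_j)y_j=(B_ny)_j$. Since $d_2/d_1\to4$, with probability tending to one we have $1-\mu/d_j\ge1/2$ for all $j\ge2$. On that event,

$$N^2D_2\le4\|B_ny\|^2=O_p(N^4/n).$$

Hence $DD_2=O_p(1/n)=o_p(N^2/T)$, and the claim follows.

*Step 4: proof of ii).* We have

$$\sum_{t=2}^T\hat q_{t-1}\Delta\hat q_t=\tfrac12\big(\hat q_T^2-\hat q_1^2-\|\Delta\hat q\|^2\big),\qquad\sum_{t=2}^T\hat q_{t-1}^2=1+o_p(1).$$

By i) and (A9), the first sum is $o_p(h)$. So the residual sum of squares is $\|\Delta\hat q\|^2(1+o_p(1))$, and

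$$t_{DF}=(1+o_p(1))\,\frac{\sqrt T}2\Big(\frac{\hat q_T^2-\hat q_1^2}{\|\Delta\hat q\|}-\|\Delta\hat q\|\Big).$$

Part i) and (A10) give (6).

*Step 5: proof of iii).* Now $1/T=O(h^2)$, so all end terms in (A9) are $o_p(h^2)$. For fixed lags, part i) and the identity in Step 4 give

$$\sum\Delta\hat q_{t-i}\Delta\hat q_{t-j}=\|\Delta\hat q\|^2\big(\mathbf 1_{i=j}+o_p(1)\big),$$

$$\sum\hat q_{t-1}\Delta\hat q_t=-\tfrac12\|\Delta\hat q\|^2+o_p(h^2),\qquad\sum\hat q_{t-1}\Delta\hat q_{t-j}=O_p(h^2).$$

Moreover, $\theta_n\to\infty$, so Theorem 2 i) gives $\sum\hat q_{t-1}=o_p(\sqrt T)$. By (A9), $\sum\Delta\hat q_{t-j}=o_p(T^{-1/2})$. Demeaning the variables therefore preserves the displayed relations, as well as $\sum\hat q_{t-1}^2=1+o_p(1)$.

Partialling out the lagged differences changes $\sum\hat q_{t-1}\Delta\hat q_t$ and the residual sum of squares by $o_p(h^2)$. It changes $\sum\hat q_{t-1}^2$ by $O_p(h^2)$. So the $t$-ratio equals $-\frac12\sqrt T\|\Delta\hat q\|(1+o_p(1))$, which gives (6). ∎
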